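\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softplus}{sp}

\title{Provable Defenses in Near-Linear Time\\ via a Convex Inner Adversarial Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex outer polytope of Wong and Kolter certifies a ReLU network against $\ell_\infty$ perturbations, at a cost of one pass through the network per input coordinate and per unstable unit. We show that, at any fixed depth, polylogarithmically many passes give the same guarantee up to a polylogarithmic factor in the radius. We replace each ReLU by a softplus with an input-dependent temperature and leave the weights unchanged. The new classifier has a randomized certificate that succeeds wherever the \emph{optimal} linear programming relaxation certifies the original network, assuming polynomially bounded weights and inverse-polynomial margin. The certificate comes from a zonotope that lies \emph{inside} the outer polytope and varies slowly with the input. The result extends to arbitrary Lipschitz activations and to multi-neuron relaxations over disjoint blocks. Both changing the classifier and losing some radius are necessary. With $d$ inputs and three hidden layers, matching the Wong--Kolter bound on the original network, even within a polynomial factor in the radius, takes $\Omega(d/\log d)$ passes, and essentially quadratic time under the Orthogonal Vectors hypothesis. The same holds for any defense that comes within a constant factor below two of the optimal relaxation.
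\end{abstract}

\section{Introduction}

Wong and Kolter \cite{wk} showed that a deep ReLU classifier can be made provably robust by enclosing its reachable outputs in a convex polytope and bounding that polytope with a dual network. The expensive step is to find bounds for the hidden units, which requires propagating an identity matrix. For a convolutional network, the resulting cost is roughly the square of the cost of a prediction. They named this cost as the first obstacle for future work, and suggested bottleneck layers, other dual bounds and random projections as remedies.

Several cheap certificates have appeared since, including interval propagation, random projections of the dual network and randomized smoothing. None of them is known to come close to the polytope on every network. The first two can lose an arbitrarily large factor in the radius, and smoothing can lose a factor of order $\sqrt d$ in dimension $d$. This leaves a basic question. If the polytope proves that a network is robust, can we obtain a comparable guarantee at roughly the cost of a prediction?

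The answer depends on what the guarantee is about. A \emph{verifier} must prove that the given network is robust. A \emph{defense} may deploy a different classifier, provided that it proves this classifier robust and returns the right label. In this paper we show that verifiers need almost linearly many passes, while at fixed depth defenses need only polylogarithmically many. For $L$ hidden layers our defense loses a factor
\[
K=4(20B)^L
\]
in the radius, where $B$ is logarithmic in the product of the layer norms divided by the margin. It uses $O(LK^2\log N)$ forward passes for a network with $N$ units. The comparison is with the optimal form of the polytope, in which every intermediate bound is found by its own linear program.

An outer bound does two jobs: it contains every perturbed output, and it is small enough to certify. We separate these jobs. We build a zonotope that lies, up to an exponentially small error, inside the outer polytope, so it has the right label whenever the polytope does. This zonotope need not contain the outputs of the original network. However, a small change of the input moves its center by only a fraction of its own size. The classifier that predicts from the center is therefore provably robust. The same stability absorbs the errors made by random projections.

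\section{Background and Related Work}

The bound of \cite{wk} uses the triangle relaxation of Ehlers \cite{ehlers}. With its fixed dual solution it is equivalent to propagating a zonotope, as in Fast-Lin and DeepZ \cite{fastlin,deepz}. Salman et al.\ \cite{salman} placed these methods and CROWN \cite{crown} in one framework, whose optimal member is our benchmark. Multi-neuron relaxations go beyond that framework \cite{krelu}, and Mao et al.\ \cite{mao} study their power when a network may be rewritten without changing its function. Recent methods tighten bound propagation with semidefinite ideas \cite{sdpcrown,affine}. All of these are verifiers in the sense above.

The closest work is that of Wong et al.\ \cite{scaling}, who estimate the $\ell_1$ norms in the dual network with the Cauchy projections of Indyk \cite{indyk}. We use the same estimator. An accurate estimate of each norm does not by itself give an accurate certificate. A small error can make an inactive unit appear unstable, and later layers can amplify the difference. Theorem~\ref{thm:lower} shows that every sound verifier using few passes has this weakness. That includes interval propagation \cite{mirman,gowal}.

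Randomized smoothing \cite{lecuyer,cohen} is the best-known defense that certifies a modified classifier, and we adopt its convention that a certificate may fail with a small chosen probability. For $\ell_\infty$ perturbations, broad families of input noise lose a polynomial factor in the dimension \cite{blum,kumar,yang}. We avoid this loss by smoothing each hidden unit at its own scale.

Our construction also draws on two older ideas. An inner set that changes slowly when measured against itself plays the role of the Dikin ellipsoid in interior-point methods \cite{nn}. Letting a data-dependent scale decay exponentially, so that it is itself stable, comes from smooth sensitivity in differential privacy \cite{nrs}. Softplus networks have been certified through curvature bounds \cite{singla}, and small inner boxes have been used as a training heuristic \cite{sabr}. To our knowledge, no earlier defense using $d^{o(1)}$ passes has been shown to compete with the outer polytope within a factor $d^{o(1)}$ at every fixed depth.

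\section{Certifying from Inside the Polytope}

We first define the benchmark. We then construct the inner polytope, explain how to compute it, and state its guarantees. Proofs are in the appendices.

\subsection{The Outer Polytope as a Benchmark}

Consider a network $f$ with $L$ hidden layers,
\[
z_0=x,\qquad h_k=W_kz_{k-1}+b_k\ \ (1\le k\le L+1),\qquad z_k=[h_k]_+\ \ (1\le k\le L),
\]
whose logits are $h_{L+1}$. Each $W_k$ is an arbitrary linear operator, such as a convolution. A \emph{pass} multiplies each $W_k$, or its transpose, by one vector. We work in real arithmetic, and $N$ counts all input, hidden and output units. We assume that no hidden unit has all incoming weights zero, since a constant unit can be absorbed into the next bias. For a matrix, $\|\cdot\|$ denotes the largest $\ell_1$ norm of a row. Given a radius $\epsilon>0$, put
\[
\Lambda_k=\epsilon\prod_{i\le k}\|W_i\|,\qquad \Lambda=\Lambda_{L+1}.
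\]

For an interval $I$, let $U_I$ be the affine function on $I$ that agrees with $[\cdot]_+$ at the endpoints. Set $H_1=\{W_1x'+b_1:\|x'-x\|_\infty\le\epsilon\}$. Given $H_k$, let $I_j$ be its projection on coordinate $j$, and set
\[
H_{k+1}=\bigl\{W_{k+1}z+b_{k+1}\;:\;h\in H_k,\ \ [h_j]_+\le z_j\le U_{I_j}(h_j)\ \text{for all }j\bigr\}.
\]
Then $H_{L+1}$ is the outer polytope of \cite{wk}, with all intermediate linear programs solved exactly. Its \emph{margin} for a label $y$ is
\[
\mu_\epsilon(x,y)=\min_{h\in H_{L+1}}\ \min_{i\ne y}\ (h_y-h_i).
\]
The dual bound of \cite{wk}, CROWN and interval propagation all return lower bounds on $\mu_\epsilon(x,y)$.

A \emph{defense with loss $K$} consists of a classifier $F$, which may depend on $f$ and $\epsilon$, and a randomized procedure that either certifies a label at $x$ or abstains. At every $x$, the probability that it certifies $y$ although $F$ is not identically $y$ within distance $\epsilon/K$ of $x$ must be at most $\delta$. We want a defense that certifies $y$ whenever $\mu_\epsilon(x,y)$ is not too small.

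\subsection{The Inner Polytope}

Fix a parameter $B\ge8$, and write
\[
\softplus(s)=\ln(1+e^s),\qquad \sigma(s)=\frac1{1+e^{-s}},\qquad \gamma(s)=e^{-\min(|s|,B)}.
\]
We maintain a center $c_k$ and a matrix of generators $G_k$, starting from
\[
c_1=W_1x+b_1,\qquad G_1=\frac{\epsilon}{2B}W_1 .
\]
At hidden layer $k$ we choose a vector $\tau_k$ of positive \emph{temperatures}. With all scalar operations applied coordinatewise, we then set
\begin{equation}\label{eq:run}
\begin{aligned}
s_k&=c_k/\tau_k, & c_{k+1}&=W_{k+1}\bigl(\tau_k\softplus(s_k)\bigr)+b_{k+1},\\
D_k&=\diag\sigma(s_k), & G_{k+1}&=\frac1{8B}\,W_{k+1}\,[\,D_kG_k,\ R_k\,],\\
R_k&=\diag\bigl(\tau_k\gamma(s_k)\bigr).
\end{aligned}
\end{equation}
We call this computation a \emph{run} at $x$. Its \emph{inner polytope} at layer $k$ is the zonotope
\[
Z_k=\{c_k+2B\,G_k\xi:\|\xi\|_\infty\le1\}.
\]

Let $G_{k,j}$ denote row $j$ of $G_k$. For a hidden unit this row is nonzero, because each $R_k$ is invertible and the corresponding row of weights is nonzero. The \emph{exact run} uses $\tau_{k,j}=\|G_{k,j}\|_1$. Our classifier is
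\[
F(x)=\arg\max_i\,(c_{L+1})_i\quad\text{in the exact run at }x.
\]
Thus $F$ is a softplus network with the weights of $f$ and input-dependent temperatures.

The softplus lifts each unstable unit off the lower boundary of its triangle, which leaves room for a small parallelogram inside the triangle. For a unit far from its kink, the lift and the thickness of the parallelogram decay exponentially together. The construction therefore never has to decide whether a unit is exactly stable.

\subsection{Computing the Temperatures}

We never form $G_k$. For $\xi=(\xi_0,\dots,\xi_{k-1})$, the product $G_k\xi$ is the vector $p_k$ given by
\[
p_1=\frac{\epsilon}{2B}W_1\xi_0,\qquad p_{i+1}=\frac1{8B}W_{i+1}(D_ip_i+R_i\xi_i).
\]
This takes one pass. If $\xi$ has independent standard Cauchy entries, then $(G_k\xi)_j$ is Cauchy with scale $\|G_{k,j}\|_1$, and the median of its absolute value equals that scale.

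\paragraph{Algorithm 1.} The inputs are $f,x,\epsilon,B$ and an odd integer $q$.
\begin{enumerate}
\item For $k=1,\dots,L$, draw $q$ fresh Cauchy vectors $\xi$. Let $\tau_{k,j}$ be the median of the $q$ values $|(G_k\xi)_j|$, and apply \eqref{eq:run}.
\item Predict $y=\arg\max_i(c_{L+1})_i$, and put $v_i=e_y-e_i$ for $i\ne y$.
\item Draw $q$ fresh Cauchy vectors, and let $t_i$ be the median of $|v_i^TG_{L+1}\xi|$.
\item Certify $y$ if $v_i^Tc_{L+1}>Bt_i$ for all $i\ne y$. Otherwise abstain.
\end{enumerate}

Let $K=4(20B)^L$. Call a run \emph{accurate} if every $\tau_{k,j}$ is within a factor $e^{1/K}$ of $\|G_{k,j}\|_1$, and every $t_i$ is within a factor $e^{1/K}$ of $\|v_i^TG_{L+1}\|_1$. The matrices here are those of the run itself.

\subsection{Adversarial Guarantees}

\begin{theorem}\label{thm:main}
Let $q\ge 8K^2\ln(2N/\delta)$. Algorithm 1 uses at most $1+(L+1)q$ passes and $O(LqN)$ other operations. At every input, its run is accurate with probability at least $1-\delta$. Accurate runs have the following properties.
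\begin{enumerate}
\item[(i)] \emph{Soundness.} Suppose an accurate run at $x$ certifies $y$. Then every accurate run at every $x'$ with $\|x'-x\|_\infty\le\epsilon/K$ predicts $y$. In particular $F(x')=y$.
\item[(ii)] \emph{Completeness.} If $\mu_\epsilon(x,y)>2^{L+2}e^{-B}\Lambda$, then every accurate run at $x$ certifies $y$.
\end{enumerate}
\end{theorem}

Soundness makes no assumption on the weights. It also covers the cheap randomized prediction of step 2, so the exact run never has to be computed. The weights enter completeness only through a logarithm. Taking $B=\max\{8,\ln(2^{L+3}\Lambda/\mu)\}$ gives the following bound on the robust error.

\begin{corollary}\label{cor:main}
Fix $L$, and let $\mu>0$ satisfy $\Lambda/\mu\le N^{O(1)}$. There is a defense with loss $K=O(\log^LN)$, using $O(\log^{2L}N\cdot\log(N/\delta))$ passes, that certifies each example with $\mu_\epsilon(x,y)\ge\mu$ with probability at least $1-\delta$. On every data distribution, the robust error of $F$ at radius $\epsilon/K$ is at most $\Pr[\mu_\epsilon(x,y)<\mu]$.
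\end{corollary}

If each $\|W_k\|$ and $\epsilon/\mu$ are at most $N^{O(1)}$, then $B=O(L\log N)$. For constant $\delta$, the loss and the number of passes therefore remain $N^{o(1)}$ up to depth $o(\log N/\log\log N)$.

\subsection{Other Activations and Multi-Neuron Relaxations}

A softplus is the average of a ReLU under logistic noise. Averaging in the same way extends the method to much tighter relaxations.

Partition each hidden layer into blocks. Let block $J$ apply an arbitrary map $\phi_J$, with at most $r$ inputs and $r$ outputs, that is $1$-Lipschitz in $\ell_\infty$. A block can be a sigmoid, a max-pooling unit, a group of ReLUs, or a narrow subnetwork of any depth. We assume that the rows of $W_k$ within each block are linearly independent. This is a normalization: dependent rows can be absorbed into $\phi_J$, and a Lipschitz constant into $W_{k+1}$.

The optimal block relaxation with numerical tolerance $\zeta>0$ is defined as follows. Set $H^\zeta_1=H_1$. Let $\Gamma_J$ be the convex hull of the graph of $\phi_J$ over the projection of $H_k^\zeta$ on $J$, and set
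\[
H^\zeta_{k+1}=\bigl\{W_{k+1}(z+e)+b_{k+1}\;:\;h\in H^\zeta_k,\ (h_J,z_J)\in\Gamma_J\text{ for all }J,\ \|e\|_\infty\le\zeta\bigr\}.
\]

\begin{theorem}\label{thm:block}
Let $B\ge\max\{8,\ \max_k\ln(\Lambda_k/\zeta)\}$. There is a defense with loss $(rB)^{O(L)}$ that uses $(rB)^{O(L)}\ln(N/\delta)$ passes and has the following property. If $y$ has the strictly largest logit throughout $H^\zeta_{L+1}$, the defense certifies $y$ at $x$ with probability at least $1-\delta$.
\end{theorem}

The defense never computes a convex hull. Besides its passes, it evaluates integrals of dimension at most $r$ within each block. Their cost depends on $r$ and $\phi_J$ and is not counted in the theorem.

\section{Lower Bounds}

Our defense changes the classifier and gives up a factor in the radius. We now show that a cheap method must do both. The Orthogonal Vectors (OV) problem asks whether two lists of $d$ vectors in $\{0,1\}^{C\log d}$ contain an orthogonal pair, one vector from each list. The OV hypothesis says that for every $\alpha>0$ there is a $C$ for which no randomized algorithm solves it in time $O(d^{2-\alpha})$. It follows from the randomized Strong Exponential Time Hypothesis \cite{williams}.

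\begin{theorem}\label{thm:lower}
Fix $a\ge1$ and $1\le K<2$, and let $\epsilon=1$. Consider ReLU networks with three hidden layers, $d$ inputs, $O(d)$ units and $\Lambda\le d^{O(1)}$. Consider the following tasks, each with error probability at most $1/3$.
\begin{enumerate}
\item[(a)] Distinguish networks for which the dual bound of \cite{wk} certifies $x=0$ with margin $1$ from networks that have an adversarial example within distance $d^{-a}$ of $0$.
\item[(b)] Run a defense with loss $K$ that certifies every example with $\mu_1(x,y)\ge1$.
\end{enumerate}
An algorithm that accesses the weights through passes needs $\Omega(d/\log d)$ passes for either task. Under the OV hypothesis, even an algorithm given all $w$ nonzero weights explicitly cannot perform either task in time $O(w^{2-\alpha})$, for any $\alpha>0$.
\end{theorem}

On the same networks, Corollary~\ref{cor:main} achieves loss $O(\log^3d)$ with $O(\log^7d)$ passes. Part (a) shows that no other dual bound and no random projection can give a comparable guarantee for $f$ itself.

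\paragraph{Discussion.} These results are asymptotic. The constants in Theorem~\ref{thm:main} are too large for it to beat existing methods at the size of current image benchmarks, and we make no empirical claim. The loss grows exponentially with the depth. At inputs that the outer polytope does not certify, $F$ may disagree with $f$.

\section{Conclusion}

We have shown that the quadratic cost of the convex outer polytope is inherent in verifying a network, and that at fixed depth a defense can avoid it. A slowly varying inner polytope, computed with polylogarithmically many forward passes, competes with the optimal linear relaxation and with optimal multi-neuron relaxations over disjoint blocks.

Two questions remain open. The first is the best loss achievable in near-linear time at fixed depth, which we have placed between $2$ and a polylogarithm. The second is whether the dependence on depth can be made polynomial.

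\appendix

\section{Proof of Theorem~\ref{thm:main}}

In an accurate run, every estimate is within a factor $4/3$ of the norm that it estimates. We use this throughout.

\subsection{Cost and Accuracy}

The centers take one pass, and each of the $(L+1)q$ Cauchy vectors takes at most one more. For a standard Cauchy variable $C$, the function $\theta\mapsto\Pr[|C|\le e^\theta]$ equals $1/2$ at $0$. Its derivative is $1/(\pi\cosh\theta)\ge1/4$ for $|\theta|\le1/2$. By Hoeffding's inequality, the median of $q$ copies of $|C|$ lies outside $[e^{-1/K},e^{1/K}]$ with probability at most
\[
2\exp\bigl(-q/(8K^2)\bigr)\le\delta/N .
\]
Each batch of vectors is independent of the rows that it is used to estimate. A union bound over at most $N$ estimates proves the accuracy claim.

\subsection{Completeness}

By convexity, $U_I\le U_{I'}$ on $I$ whenever $I\subseteq I'$. The first lemma places a parallelogram inside a triangle, at temperature $1$.

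\begin{lemma}\label{lem:scalar}
Let $|a|\le1/2$ and $|b|\le1/4$. Put $h=s+a$ and $z=\softplus(s)+\sigma(s)a+\gamma(s)b$. If $I\supseteq[s-\frac32B,\,s+\frac32B]$, then
\[
[h]_+-2e^{-B}\le z\le U_I(h)+2e^{-B}.
\]
\end{lemma}

\begin{proof}
Replacing $(s,a,I)$ by $(-s,-a,-I)$ subtracts $h$ from each of $z$, $[h]_+$ and $U_I(h)$. It therefore suffices to prove $z\ge-2e^{-B}$ for all $s$, and the upper bound for $s\le0$.

We have $\softplus(s)=-\ln(1-\sigma(s))\ge\sigma(s)$ and $\gamma(s)\le e^{-|s|}+e^{-B}\le2\sigma(s)+e^{-B}$. Hence $z\ge-e^{-B}/4$.

For $s\le0$, both $\softplus(s)$ and $\sigma(s)$ are at most $e^s\le\gamma(s)$, so $z\le\frac74\gamma(s)$. If $s\le-B$, this is at most $2e^{-B}$, and $U_I(h)\ge0$. If $-B<s\le0$, then
\[
U_I(h)\ge\frac{(s+\frac32B)(a+\frac32B)}{3B}\ge\frac{3B-1}{12}\ge\frac74\ge z.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inner}
In an accurate run, every point of $Z_k$ is within $\ell_\infty$ distance $\Delta_k=(2^k-2)e^{-B}\Lambda_k$ of $H_k$.
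\end{lemma}

\begin{proof}
Since $\|[D_kG_k,R_k]\|\le3\|G_k\|$, induction gives $\|G_k\|\le\Lambda_k/(2B)$. In particular $\tau_{k,j}\le\Lambda_k$.

We have $Z_1=H_1$. Assume the claim for $k$. A point of $Z_{k+1}$ has the form $W_{k+1}z+b_{k+1}$, where
\[
z=\tau_k\softplus(s_k)+\tfrac14D_kG_k\xi+\tfrac14R_k\eta,\qquad \|\xi\|_\infty,\|\eta\|_\infty\le1 .
\]
Put $h=c_k+\frac14G_k\xi\in Z_k$, and choose $h^*\in H_k$ within distance $\Delta_k$ of $h$.

Fix a coordinate $j$, with temperature $\tau$ and center $c$. Let $I=[l,u]$ be the projection of $H_k$ on this coordinate, and let $I'=[l-\Delta_k,u+\Delta_k]$. By induction $I'$ contains the projection of $Z_k$, which contains $[c-\frac32B\tau,\,c+\frac32B\tau]$. Also $|h_j-c|\le\tau/2$. Lemma~\ref{lem:scalar}, scaled by $\tau$, gives
\[
[h_j]_+-2\tau e^{-B}\le z_j\le U_{I'}(h_j)+2\tau e^{-B}.
\]
Both $[\cdot]_+$ and $U_{I'}$ are nondecreasing and $1$-Lipschitz. Checking the points $l$ and $u$ shows that $U_{I'}\le U_I+\Delta_k$ on $I$. Thus $z_j$ is within $2\Delta_k+2e^{-B}\Lambda_k$ of some $z_j^*$ with $[h_j^*]_+\le z_j^*\le U_I(h_j^*)$.

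The point $W_{k+1}z^*+b_{k+1}$ lies in $H_{k+1}$. Its distance from the given point is at most $2\|W_{k+1}\|(\Delta_k+e^{-B}\Lambda_k)=\Delta_{k+1}$.
\end{proof}

Suppose $\mu_\epsilon(x,y)>2^{L+2}e^{-B}\Lambda$, and let $v_i=e_y-e_i$. By Lemma~\ref{lem:inner}, $v_i^Tp>0$ for every $p\in Z_{L+1}$ and $i\neq y$. In particular the run predicts $y$. Minimizing over $p$ gives
\[
v_i^Tc_{L+1}>2B\|v_i^TG_{L+1}\|_1\ge Bt_i .
\]
This proves (ii).

\subsection{Soundness}

Entrywise error bounds would be destroyed by cancellations in later layers. We therefore express every change as a multiple of the generator matrix on the right, a form that is preserved by any linear map.

\begin{lemma}\label{lem:stable}
Consider accurate runs at $x$ and $x'$, where $\|x'-x\|_\infty\le\epsilon/K$, and mark the second run by primes. For every vector $v$,
\[
|v^T(c'_{L+1}-c_{L+1})|\le\tfrac23B\,\|v^TG_{L+1}\|_1 .
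\]
\end{lemma}

\begin{proof}
Write $\tau_{k,j}=e^{\theta_{k,j}}\|G_{k,j}\|_1$. The input and the numbers $\theta_{k,j}\in[-1/K,1/K]$ determine the run. Interpolate both linearly between the two runs, for $t\in[0,1]$. By induction over the layers, all quantities in \eqref{eq:run} are Lipschitz in $t$, and the temperatures are bounded away from zero. Dots denote derivatives in $t$, which exist almost everywhere.

Let $m_k=(2/K)(20B)^{k-1}$. We claim that for almost every $t$ there are $\xi_k$ and $M_k$ with
\begin{equation}\label{eq:inv}
\dot c_k=G_k\xi_k,\qquad \dot G_k=G_kM_k,\qquad \|\xi_k\|_\infty\le Bm_k,\qquad \|M_k\|\le m_k .
\end{equation}
For $k=1$, take $\xi_1=(2B/\epsilon)(x'-x)$ and $M_1=0$.

Assume \eqref{eq:inv} at layer $k$, and drop the index $k$. Consider one unit, with center $c$, temperature $\tau$, generator row $g$ and $s=c/\tau$. We have $\|g\|_1\le2\tau$, $\|\dot g\|_1\le m\|g\|_1$ and $|\dot\theta|\le2/K\le m$. Hence
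\[
|\dot\tau|\le2m\tau,\qquad |\dot s|=\Bigl|\frac{\dot c}\tau-s\frac{\dot\tau}\tau\Bigr|\le2m(B+|s|).
\]
For $\beta\ge1$, the function $(\beta+u)e^{-u}$ is decreasing on $u\ge0$, so
\begin{equation}\label{eq:tail}
(\beta+|s|)e^{-|s|}\le(\beta+B)\gamma(s).
\end{equation}

\emph{The center.} The activation $z=\tau\softplus(s)$ satisfies
\[
\dot z=\sigma(s)\dot c+\bigl(\softplus(s)-s\sigma(s)\bigr)\dot\tau .
\]
The coefficient of $\dot\tau$ is even in $s$. By considering $s\le0$, we see that it lies between $0$ and $(1+|s|)e^{-|s|}$. By \eqref{eq:tail}, the whole layer satisfies $\dot z=DG\xi+R\eta$ with $\|\eta\|_\infty\le2(1+B)m$. We may therefore take $\xi_{k+1}=8B(\xi,\eta)$. Its norm is at most $16B(1+B)m\le Bm_{k+1}$.

\emph{The generators.} We have
\[
\frac{d}{dt}[\,DG,\ R\,]=[\,DG,\ R\,]\,M_{k+1},\qquad
M_{k+1}=\begin{pmatrix}M&0\\ R^{-1}\dot DG&R^{-1}\dot R\end{pmatrix}.
\]
Since $\sigma'(s)\le e^{-|s|}$, inequality \eqref{eq:tail} gives $|\sigma'(s)\dot s|\le4Bm\gamma(s)$. Each row of $R^{-1}\dot DG$ therefore has $\ell_1$ norm at most $8Bm$. The function $\ln\gamma$ is $1$-Lipschitz and is constant for $|s|\ge B$. Each diagonal entry of $R^{-1}\dot R$ is therefore at most $2m+4Bm$ in absolute value. Thus $\|M_{k+1}\|\le20Bm=m_{k+1}$, which proves \eqref{eq:inv}.

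Finally, $m_{L+1}=1/2$. Gr\"onwall's inequality gives $\|v^TG_{L+1}(t)\|_1\le e^{t/2}\|v^TG_{L+1}(0)\|_1$. Integrating $|v^T\dot c_{L+1}|\le\frac B2\|v^TG_{L+1}(t)\|_1$ proves the lemma, because $e^{1/2}-1<2/3$.
\end{proof}

If the run at $x$ certifies $y$, then $v_i^Tc_{L+1}>Bt_i\ge\frac34B\|v_i^TG_{L+1}\|_1$. Lemma~\ref{lem:stable} gives $v_i^Tc'_{L+1}>0$ for all $i\ne y$. This proves (i). \qed

\section{Proof of Theorem~\ref{thm:block}}

In this appendix, $X\lesssim Y$ means $X\le(rB)^CY$ for an absolute constant $C$, and $X\asymp Y$ means that both $X\lesssim Y$ and $Y\lesssim X$. For vectors, $|\cdot|$ is the $\ell_\infty$ norm. We take $\kappa=(rB)^{C_0}$ and $K=(rB)^{C_1L}$, choosing $C_0$ sufficiently large and then $C_1$ sufficiently large. The implied exponents do not depend on $C_0$ or $C_1$.

\subsection{Frames}

Temperatures now become matrices, and we need a stable way to choose them. Let $s\le r$. Let $n:\R^s\to\R$ be continuous, even, homogeneous of degree one and positive away from $0$. Let $S$ be the average of $vv^T$ over $\{n\le1\}$. The \emph{frame} of $n$ is the lower triangular matrix $T$ with positive diagonal such that $TT^T=S^{-1}$.

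\begin{lemma}\label{lem:frame}
If $n$ is a norm, its frame satisfies $\|T^Tv\|_1\asymp n(v)$. For any two functions as above with $e^{-\theta}n\le n'\le e^\theta n$ and $\theta\le1/(r+1)$, the frames satisfy $\|T^{-1}T'-I\|\lesssim\theta$.
\end{lemma}

\begin{proof}
If $n$ is a norm, then $T^T\{n\le1\}$ is a centered convex body with identity covariance. Such a body contains the Euclidean unit ball and lies in the ball of radius $s+1$ \cite{kls}. This gives the first claim.

For the second, comparing integrals and volumes gives $e^{-2\vartheta}S\preceq S'\preceq e^{2\vartheta}S$, where $\vartheta=(s+1)\theta$. The lower triangular matrix $V=T^{-1}T'$ therefore has singular values in $[e^{-\vartheta},e^\vartheta]$. Its diagonal entries are positive eigenvalues, so they lie in the same interval. Above the diagonal, $V^T$ agrees with $V^T-V^{-1}=V^{-1}(VV^T-I)$, which has spectral norm $O(\vartheta)$.
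\end{proof}

\subsection{The Defense}

Let $\omega$ have independent standard logistic coordinates, with joint density $p$. Let $\psi(\omega)=-\nabla\ln p(\omega)=\tanh(\omega/2)$, taken coordinatewise. Then $|\psi|\le1$, $\psi$ is $1$-Lipschitz, $\E\psi=0$ and $\E[\omega\psi^T]=I$. Also $\Pr[|\omega|>u]\le2re^{-u}$.

Start with $c_1=W_1x+b_1$ and $G_1=(\epsilon/\kappa)W_1$. Consider a block with activation $\phi$, center $c_J$ and generator rows $G_J$. Estimate the norm $v\mapsto\|G_J^Tv\|_1$ by the median of $|v^TG_J\xi|$ over $q$ fresh Cauchy vectors, shared by all blocks of the layer. Let $T$ be the frame of this estimate. Define
\begin{gather*}
\Phi(\omega)=\phi(c_J+T\omega),\qquad z=\E\Phi,\qquad A=\E[\Phi\psi^T],\qquad D=AT^{-1},\\
\rho(\omega)=\Phi(\omega)-z-A\omega,\qquad n_\rho(v)=\E|v^T\rho|+e^{-B}\|T\|\,\|v\|_1 .
\end{gather*}
Then $\E\rho=0$ and $\E[\rho\psi^T]=0$. Let $R$ be the frame of $n_\rho$. Assemble the blocks into a vector $z_k$ and block diagonal matrices $D_k,R_k$, and set
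\[
c_{k+1}=W_{k+1}z_k+b_{k+1},\qquad G_{k+1}=\kappa^{-2}W_{k+1}[D_kG_k,R_k].
\]
Let $Z_k=\{c_k+\kappa G_k\xi:|\xi|\le1\}$. Each $G_J$ has full row rank, because $R_k$ is invertible and the weight rows within a block are independent. At the output, compute $y$, $v_i$ and $t_i$ as in Algorithm 1, and certify if $v_i^Tc_{L+1}>t_i$ for all $i\neq y$. The classifier $F$ predicts from the run that uses exact norms.

Call a run accurate if all estimates are within a factor $e^{1/K}$, uniformly in $v$ for each block. The slabs $\{u:|v^Tu|\le1\}$ have VC dimension $O(r)$. By the Vapnik--Chervonenkis inequality, $q=(rK)^{O(1)}\ln(N/\delta)$ samples estimate all slab probabilities within $1/(5K)$, with failure probability at most $\delta/N$. The calculation in Appendix A.1 then shows that the run is accurate with probability at least $1-\delta$.

In an accurate run, Lemma~\ref{lem:frame} gives
\begin{equation}\label{eq:frames}
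\|T^Tv\|_1\asymp\|G_J^Tv\|_1,\qquad \|T^{-1}G_J\|\lesssim1,\qquad \|R^Tv\|_1\asymp n_\rho(v).
\end{equation}
Since $\phi$ is Lipschitz, $\|A\|\lesssim\|T\|$ and $|\rho(\omega)|\lesssim\|T\|(1+|\omega|)$. Hence $\|DG_J\|+\|R\|\lesssim\|T\|\lesssim\|G_k\|$. By induction $\|G_k\|\le\Lambda_k/\kappa$.

\subsection{Completeness}

We show that $Z_k\subseteq H_k^\zeta$ in an accurate run. Equality holds for $k=1$. A point of $Z_{k+1}$ is the image under the next affine layer of
\[
\tilde z=z_k+\kappa^{-1}(D_kG_k\xi+R_k\eta),\qquad |\xi|,|\eta|\le1 .
\]
Put $h=c_k+\kappa^{-1}G_k\xi\in Z_k\subseteq H_k^\zeta$, and fix a block. By \eqref{eq:frames}, $h_J=c_J+Ta$ with $|a|\lesssim1/\kappa$. The norm $n_\rho$ is the support function of the set of vectors $\E[\rho\chi]+e$, where $\chi$ is a scalar function with $|\chi|\le1$ and $|e|\le e^{-B}\|T\|$. So \eqref{eq:frames} also gives
\[
\tilde z_J=z+Aa+\E[\rho\chi]+e,\qquad \sup|\chi|\lesssim1/\kappa,\qquad |e|\lesssim e^{-B}\|T\| .
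\]

We realize this point by reweighting the noise. Let $\bar\omega$ be $\omega$ with each coordinate clipped to $[-B,B]$. Then $\E\bar\omega=0$ and $\E|\omega-\bar\omega|\lesssim e^{-B}$. Integration by parts gives $\E[\bar\omega\psi^T]=\alpha I$, where $\alpha=\Pr[|\omega_1|\le B]\ge1/2$. Define
\[
g=1+\chi-\E\chi+\alpha^{-1}\psi^T\bigl(a-\E[\chi\bar\omega]\bigr).
\]
For $C_0$ large we have $0\le g\le2$. Moreover $\E g=1$, $\E[g\bar\omega]=a$ and $\E[g\rho]=\E[\chi\rho]$. It follows that
\[
\E\bigl[g\,(c_J+T\bar\omega)\bigr]=h_J,\qquad
\bigl|\E[g\,\Phi(\bar\omega)]-\tilde z_J\bigr|\lesssim e^{-B}\|T\|\lesssim e^{-B}\Lambda_k/\kappa .
\]
For $C_0$ large the error on the right is at most $\zeta$. By \eqref{eq:frames}, every point $c_J+T\bar\omega$ lies in the projection of $Z_k$, and hence in that of $H_k^\zeta$. Therefore $(h_J,\E[g\Phi(\bar\omega)])\in\Gamma_J$. This holds for every block, so $Z_{k+1}\subseteq H^\zeta_{k+1}$.

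If $y$ wins throughout $H^\zeta_{L+1}$, then the run predicts $y$ and $v_i^Tc_{L+1}>\kappa\|v_i^TG_{L+1}\|_1\ge t_i$. The run therefore certifies $y$.

\subsection{Soundness}

Take accurate runs at $x$ and $x'$, with $|x'-x|\le\epsilon/K$. We prove by induction that
\begin{equation}\label{eq:inv2}
c_k'=c_k+G_k\xi_k,\qquad G_k'=G_k(I+M_k),\qquad |\xi_k|,\|M_k\|\le m_k,
\end{equation}
for a nondecreasing sequence with $m_1=\kappa/K$ and $m_{k+1}\lesssim\kappa^2m_k$. For $C_1$ large, all $m_k$ are below any prescribed fixed negative power of $rB$. The case $k=1$ is immediate.

Assume \eqref{eq:inv2}, write $m=m_k$, and fix a block. The ratio of $\|G_J'^Tv\|_1$ to $\|G_J^Tv\|_1$ lies in $[1-m,1+m]$. Lemma~\ref{lem:frame} and \eqref{eq:frames} give
\[
T'=T(I+X),\qquad c_J'=c_J+Ta,\qquad \|X\|,|a|\lesssim m .
\]
Under the substitution $\omega=a+(I+X)\omega'$ we have $\Phi'(\omega')=\Phi(\omega)$. When $\omega'$ is logistic, the law of $\omega$ has density $\lambda p$, where
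\[
\lambda(\omega)=\frac{p(\omega')}{p(\omega)\det(I+X)} .
\]
Both $|\ln\lambda(\omega)|$ and $|\psi(\omega')-\psi(\omega)|$ are $\lesssim m(1+|\omega|)$. Since $m$ is small,
\[
|\lambda-1|+|\lambda\psi(\omega')-\psi(\omega)|\lesssim m\,w(\omega),\qquad w(\omega)=(1+|\omega|)e^{|\omega|/(4B)} .
\]

We claim that $\E[|v^T\rho|\,w]\lesssim n_\rho(v)$. On the region $|\omega|\le4B$ we have $w\lesssim1$. By the growth bound on $\rho$ and the logistic tail, the remaining region contributes $\lesssim e^{-B}\|T\|\|v\|_1$. This proves the claim. By \eqref{eq:frames} and duality, every scalar function $\chi$ with $|\chi|\lesssim mw$ therefore satisfies $|R^{-1}\E[\rho\chi]|\lesssim m$.

Now substitute $\Phi=z+A\omega+\rho$ in the definitions of $z'$ and $A'$. Using $\E\rho=0$ and $\E[\rho\psi^T]=0$, we obtain
\begin{align*}
z'&=z+Aa+\E[\rho(\lambda-1)]=z+D(c'_J-c_J)+R\eta,\\
A'&=A(I+X)+\E\bigl[\rho\,(\lambda\psi(\omega')-\psi(\omega))^T\bigr]=A(I+X)+RY,
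\end{align*}
with $|\eta|,\|Y\|\lesssim m$. Hence $D'=D+RYT'^{-1}$, and
\[
D'G_J'=DG_J(I+M_k)+R\,\bigl(YT'^{-1}G_J'\bigr),\qquad \|YT'^{-1}G_J'\|\lesssim m .
\]
Also $\rho'(\omega')=\rho(\omega)-R\eta-RY\omega'$. Together with the claim and $T'=T(I+X)$, this gives $|n_{\rho'}(v)-n_\rho(v)|\lesssim m\,n_\rho(v)$. By Lemma~\ref{lem:frame}, $R'=R(I+X')$ with $\|X'\|\lesssim m$.

Assembling the blocks gives $[D_k'G_k',R_k']=[D_kG_k,R_k](I+M_{k+1})$ with $\|M_{k+1}\|\lesssim m$. The center satisfies \eqref{eq:inv2} with $\xi_{k+1}=\kappa^2(\xi_k,\eta)$, where $\eta$ now collects all blocks. This completes the induction.

Since $m_{L+1}\le1/2$, we have $|v_i^T(c'_{L+1}-c_{L+1})|\le\frac12\|v_i^TG_{L+1}\|_1\le t_i$. So if the run at $x$ certifies $y$, the run at $x'$ predicts $y$. Taking the exact run at $x'$ gives $F(x')=y$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Reduction from a Sign Problem}

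Let $P$ be an entrywise nonnegative matrix with $d$ columns, and let $S=QP$ be $d\times d$. The \emph{sign problem} is to distinguish the case where all entries of $S$ are at most $0$ from the case where some $S_{ij}\ge1$. We show that each of the two tasks solves it.

Put $\beta=d^{-a}$, and consider the network
\[
z_1=([x]_+,[-x]_+),\qquad h_2=P([x]_++[-x]_+)+\mathbf 1,\qquad h_3=Q(z_2-\mathbf 1)-\tfrac\beta2\mathbf 1,
\]
with logits $\bigl(1,\ \frac4\beta\mathbf 1^Tz_3\bigr)$. It predicts class 1 at $x=0$.

\emph{Task (a).} The bound of \cite{wk} replaces an unstable unit with bounds $[l,u]$ by $\frac u{u-l}h+e$, where $e\in[0,\frac{-ul}{u-l}]$. At $x=0$ the linear terms for $[x_j]_+$ and $[-x_j]_+$ cancel, so their relaxed sum lies in $[0,1]$. The lower bounds on $h_2$ are then at least $1$, and the second layer is treated exactly.

If $S\le0$, the upper bounds on $h_3$ are $-\beta/2$, and the certified margin is $1$. If $S_{ij}\ge1$, then at the input $\beta e_j$ we have $h_{3,i}\ge\beta/2$. The second logit is then at least $2$, so this input is adversarial.

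\emph{Task (b).} Delete the units $[-x]_+$. In the optimal relaxation $z_1\ge0$, so the second layer is again exact. If $S\le0$, then $\mu_1(0,1)=1$. The defense certifies class 1 at $0$ with probability at least $2/3$.

Suppose instead that $S_{ij}\ge1$. Let $x'$ have coordinate $j$ equal to $1+\beta$ and all others equal to $-1$. In the relaxation around $x'$ we have $z_{1,j}\ge\beta$, and the other coordinates of $z_1$ vanish. Hence $z_{3,i}\ge\beta/2$ and $z_3\ge0$, so $\mu_1(x',2)\ge1$. The defense certifies class 2 at $x'$ with probability at least $2/3$. Its classifier $F$ must therefore equal 2 within distance $1/K$ of $x'$. For large $d$, the point $x'/2$ is within $1/K$ of both $x'$ and $0$. So the defense certifies class 1 at $0$ with probability at most $1/3$.

\subsection{Hardness of the Sign Problem}

\emph{Time.} Given OV lists $(a_i)$ and $(b_j)$, delete any coordinate on which all $b_j$ vanish. Let $Q$ have rows $(1,-a_i)$, and let $P$ have columns $(1,b_j)$. Then $S_{ij}=1-a_i^Tb_j$, so the sign problem is the OV problem. The network has $O(d\log d)$ nonzero weights, which proves the time bound.

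\emph{Passes.} We use the Gaussian argument familiar from adaptive sensing \cite{acd}. Let $\Omega$ be a $d\times d$ matrix of independent standard Gaussians, and let $t=3\sqrt{\ln d}$. With probability $1-o(1)$, all entries of $\Omega$ have absolute value below $t$. Let $X$ be either $\Omega$ or $\Omega+3t\,e_ie_j^T$, and put
\[
P=\begin{pmatrix}X+t\mathbf 1\mathbf 1^T\\ \mathbf 1^T\end{pmatrix},\qquad Q=(I,\ -2t\mathbf 1),\qquad S=X-t\mathbf 1\mathbf 1^T .
\]
On the event above, $P\ge0$ and $\Lambda\le d^{O(1)}$. In the first case $S\le0$, and in the second $S_{ij}\ge t\ge1$.

Only $W_2$ depends on $X$. So $q$ passes amount to at most $qd$ adaptively chosen linear measurements $\langle Y_s,X\rangle$. Condition on the random choices of the algorithm. By Gram--Schmidt, we may take the $Y_s$ orthonormal in the Frobenius inner product. Given the earlier answers, answer $s$ is distributed as $N(0,1)$ in the first case and as $N(3t(Y_s)_{ij},1)$ in the second. The Kullback--Leibler divergence of the first transcript law from the second is therefore
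\[
\frac{9t^2}{2}\,\E\sum_s(Y_s)_{ij}^2 ,
\]
where the expectation is taken in the first case. Its average over $(i,j)$ is at most $9t^2q/(2d)$. By Pinsker's inequality, for some $(i,j)$ the two transcript laws are within total variation distance $\frac32t\sqrt{q/d}$. A correct algorithm needs distance at least $1/3-o(1)$. Hence $q=\Omega(d/\log d)$. \qed

\end{document}
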